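# Feasible sets with weakly continuous penalization for proximal methods in $\ell_p$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gárciga Otero and Iusem studied a proximal method whose regularizing function is coercive at the boundary of the feasible set. For polyhedra in $\ell_p$ they obtained weak convergence of the whole sequence from weak continuity of the derivative of that function. We determine how far this approach extends. Let $C\subset\ell_p$, $1<p<\infty$, be closed and convex, with $0$ in its interior. We prove that $C$ is the domain of a boundary coercive function with weakly sequentially continuous derivative if and only if $C$ is a limit of polyhedra, in the sense of uniform convergence of gauges on the unit ball. If the continuity is required only away from the boundary, one gets exactly the limits of $c_0$-polyhedra, which are the sets defined by a weakly null sequence of linear constraints. On $c_0$-polyhedra themselves, the convergence theorem for pseudo- and paramonotone operators remains valid. If $C$ is not such a limit, then on $C\times C$ every regularizing function satisfying the standing hypotheses fails. For every bounded sequence of parameters, there are a Lipschitz convex objective with interior minimizers and a starting point for which the exact method has at least two weak accumulation points.

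## 1 Introduction

Let $B$ be a reflexive Banach space, $T:B\to\mathcal P(B^*)$ a maximal monotone operator and $C\subset B$ a closed convex set with nonempty interior. The proximal point method with Bregman distances treats the variational inequality problem VIP$(T,C)$ through the iteration

$$\lambda_k[f'(x^k)-f'(x^{k+1})]\in T(x^{k+1}).\tag{1}$$

When the convex function $f$ has domain $C$ and $f'$ blows up at $\partial C$, the constraints disappear from the subproblems. Gárciga Otero and Iusem [6] formalized this effect in Banach spaces by a boundary coerciveness condition, called H6, and analyzed an inexact version of (1).

To show that there is only one weak accumulation point, one usually assumes that $f'$ is weakly continuous (condition H5). The argument goes back to Opial [13] and is used, for instance, in [1, 4, 5]. Sufficient conditions for H5 are given in [15]. In [6], a function satisfying both H5 and H6 is exhibited only for polyhedra in a Hilbert space or in $\ell_p$, and regularizing functions for other feasible sets are left as an open issue.

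Several related results are known. Borwein and Vanderwerff [3] constructed Legendre functions on general open convex sets, with no weak continuity requirement. Langenberg [11] proved convergence on certain nonpolyhedral sets. The closest negative result we know is due to Pauwels [14]: for a Legendre function continuous on a compact convex domain in $\mathbb R^n$, Bregman's condition "$x^k\to x$ implies $D_f(x,x^k)\to0$" holds exactly when the domain is a polytope. That obstruction comes from curvature, and it concerns boundary points. Since H5 is automatic in $\mathbb R^n$, the restrictions imposed by H5 must be of another kind.

Our purpose is to identify these restrictions, and to show that on product sets they belong to the method and not only to its analysis. Call $f$ *admissible* if it satisfies conditions H1, H2, H3(c), H4 and H6 of [6], recalled in Section 2. Besides H5, we consider a weaker condition H5(c), which asks for weak continuity only at a positive distance from $\partial C$. For $B=\ell_p$ we prove the following.

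1. An admissible function satisfying H5 exists exactly when $C$ is a limit of polyhedra (Theorem 4.3).
2. An admissible function satisfying H5(c) exists exactly when $C$ is a limit of $c_0$-polyhedra. This happens exactly when some admissible function on $C\times C$ makes the method converge weakly for all problems with an interior solution (Theorem 4.4).
3. On every $c_0$-polyhedron, some admissible function gives weak convergence for all solvable pseudo- and paramonotone problems, including those with only boundary solutions, and for all bounded parameters (Theorem 4.5).

Thus the polyhedral convergence theorem [6, Corollary 4.5] extends to the set $\{x\in\ell_2:\|x\|_\infty\le1\}$, on which H5 and H6 are incompatible. It fails, for every admissible function, on the product of two copies of $\{x\in\ell_2:\|x\|_4\le1\}$. In the examples of Güler [8] and of Bauschke et al. [2] only strong convergence is lost. Here weak convergence is lost, although the iterates stay away from the boundary.

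We borrow several ideas. The geometric condition behind item 2 is the version for gauges of property $(m_\infty)$ of Kalton and Werner [10], who related it to almost isometric embeddings into $c_0$. Proposition 4.1 is an analogue of their theorem and uses blocking and averaging arguments of the kind found in [7, 10]. The divergent sequence turns slowly through successive planes, as in Hundal's example [9], and its objective is built while the method runs, as with the resisting oracles of [12]. Summing functions of the distances to inner approximations of $C$ is in the spirit of [3].

Section 2 fixes the hypotheses and recalls the algorithm. Section 3 contains the necessary conditions and the divergence theorem, valid in every reflexive space. Section 4 constructs the regularizing functions in $\ell_p$ and proves the three statements above. Section 5 has some final comments.

## 2 Preliminaries

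Throughout, $B$ is a real reflexive Banach space, and $\to$ and $\rightharpoonup$ denote strong and weak convergence. The set $C\subset B$ is closed and convex and, after a translation, $0\in\operatorname{int}C$. Its gauge
$$\mu(x)=\mu_C(x)=\inf\{t>0:x\in tC\}$$
is sublinear and $L$-Lipschitz for some $L>0$. We have $C=\{\mu\le1\}$ and $\operatorname{int}C=\{\mu<1\}$.

**Definition 2.1.** A subset of $\operatorname{int}C$, or a sequence in it, is *inner* if it is bounded and at positive distance from $\partial C$.

For $x\in C$ we have $d(x,\partial C)\ge(1-\mu(x))/L$, and $d(x,\partial C)\le\|x\|(1-\mu(x))/\mu(x)$ if $\mu(x)>0$. Hence a bounded set $A$ is inner if and only if $\sup_A\mu<1$. In particular, the closed convex hull of an inner set is inner.

**Definition 2.2.** The set $\{x:\langle v^i,x\rangle\le1\text{ for all }i\}$ is a *polyhedron* if the family $\{v^i\}\subset B^*$ is finite. It is a *$c_0$-polyhedron* if $\{v^i\}$ is a sequence with $v^i\rightharpoonup0$. We say that $C$ is a *limit* of sets $C_j$ if $\mu_{C_j}\to\mu_C$ uniformly on the unit ball.

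Zero functionals are allowed, so every polyhedron is a $c_0$-polyhedron.

**Definition 2.3.** The set $C$ has *property $(m_\infty)$* if
$$\limsup_k\mu(x+u^k)\le\max\{\mu(x),\ \limsup_k\mu(u^k)\}$$
whenever $x\in B$ and $u^k\rightharpoonup0$.

Let $\mathcal F(C)$ be the class of lower semicontinuous convex functions $f:B\to\mathbb R\cup\{\infty\}$ with domain $C$ that are Gâteaux differentiable on $\operatorname{int}C$. The Bregman distance $D_f(z,x)=f(z)-f(x)-\langle f'(x),z-x\rangle$ satisfies

$$D_f(z,x)-D_f(z,y)=D_f(y,x)+\langle f'(x)-f'(y),y-z\rangle.\tag{2}$$

We keep the labels of [6] for the following conditions. Only H5(c) does not appear there.

**H1:** For each $z\in C$, the function $D_f(z,\cdot)$ has bounded level sets.

**H2:** If $\{x^k\},\{y^k\}\subset\operatorname{int}C$, $\{x^k\}$ is bounded and $D_f(y^k,x^k)\to0$, then $x^k-y^k\to0$.

**H3(c):** $f'$ is uniformly continuous on inner sets.

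**H4:** $f'$ maps $\operatorname{int}C$ onto $B^*$.

**H5:** If $\{x^k\}\subset\operatorname{int}C$ and $x^k\rightharpoonup x\in\operatorname{int}C$, then $f'(x^k)\rightharpoonup f'(x)$.

**H5(c):** If $\{x^k\}$ is inner and $x^k\rightharpoonup x$, then $f'(x^k)\rightharpoonup f'(x)$.

**H6:** If $w\in\operatorname{int}C$, $\{z^k\}\subset\operatorname{int}C$ is bounded and $d(z^k,\partial C)\to0$, then $D_f(w,z^k)\to\infty$.

A function $f\in\mathcal F(C)$ is *admissible* if it satisfies H1, H2, H3(c), H4 and H6. We read H5 sequentially, so our necessary conditions also apply to its topological version. Note that H2 makes $f$ strictly convex on $\operatorname{int}C$.

VIP$(T,C)$ asks for $\bar x\in C$ and $\bar v\in T(\bar x)$ with $\langle\bar v,y-\bar x\rangle\ge0$ for all $y\in C$. As in [6], $T$ is always maximal monotone, with $\operatorname{dom}T\cap\operatorname{int}C\ne\emptyset$.

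- $T$ is *paramonotone* in $C$ if $w\in T(z)$, $w'\in T(z')$, $z,z'\in C$ and $\langle w-w',z-z'\rangle=0$ imply $w'\in T(z)$.
- $T$ is *pseudomonotone* if its domain is closed and convex and the following holds. Whenever $w^k\in T(z^k)$, $z^k\rightharpoonup z$ and $\limsup\langle w^k,z^k-z\rangle\le0$, for each $y\in\operatorname{dom}T$ there is $w\in T(z)$ with $\langle w,z-y\rangle\le\liminf\langle w^k,z^k-y\rangle$.

Subdifferentials of Lipschitz convex functions have both properties.

**Algorithm** ([6, Section 3.2]). Fix $\sigma\in[0,1)$, $\{\lambda_k\}\subset(0,\bar\lambda]$ and $x^0\in\operatorname{int}C$. Given $x^k$, find $\tilde x^k,x^{k+1}\in\operatorname{int}C$ such that
$$v^k:=\lambda_k[f'(x^k)-f'(x^{k+1})]\in T(\tilde x^k),\qquad D_f(\tilde x^k,x^{k+1})\le\sigma D_f(\tilde x^k,x^k).$$

If $\tilde x^k=x^k$, then $x^k$ is a solution, and we regard the sequence as constant from then on. The *exact method* is the case $\sigma=0$, which is (1). Its iterates are unique, by strict monotonicity of $f'$.

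**Proposition 2.4** ([6, Propositions 3.2 and 3.3]). *If $f$ is admissible, the algorithm is well defined. If $\bar x$ solves VIP$(T,C)$, then:*

*i) $\{D_f(\bar x,x^k)\}$ is nonincreasing and $\{x^k\}$ is bounded;*

*ii) $D_f(\tilde x^k,x^k)$, $D_f(\tilde x^k,x^{k+1})$ and $\langle v^k,\tilde x^k-\bar x\rangle$ tend to $0$;*

*iii) $\tilde x^k-x^k\to0$ and $x^{k+1}-x^k\to0$.*

**Lemma 2.5.** *Let $f\in\mathcal F(C)$.*

*i) Suppose that $f$ satisfies H6, $E$ is a subspace meeting $\operatorname{int}C$, and $G:E\to\mathbb R$ is Lipschitz. Then no point of $\partial C$ minimizes $f+G$ on $E$.*

*ii) If $f$ is admissible, then $f$ and $f'$ are bounded on inner sets, and every set $\Omega=\{x\in\operatorname{int}C:D_f(a,x)\le c\}$ with $a\in\operatorname{int}C$ is inner.*

*iii) In the setting of (ii), for each $\rho>0$ there is $M_\rho$ such that*
$$\|x-y\|+\|f'(x)-f'(y)\|_*\le\rho+M_\rho D_f(y,x)\qquad(x,y\in\Omega).$$

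*Proof.* i) Take $z\in\partial C\cap E$ and $w\in E\cap\operatorname{int}C$, and put $z_t=z+t(w-z)$. Since $f$ is bounded below on $[z,w]$, H6 gives $\langle f'(z_t),w-z\rangle\to-\infty$ as $t\downarrow0$. As $f(z)\ge f(z_t)-t\langle f'(z_t),w-z\rangle$, we get $(f+G)(z)>(f+G)(z_t)$ for small $t$.

ii) A uniformly continuous map on a bounded convex set is bounded. This bounds $f'$, and hence $f$, on inner sets. The set $\Omega$ is inner by H1 and H6.

iii) The left side is bounded. If no $M_\rho$ existed, it would exceed $\rho$ along sequences with $D_f(y^k,x^k)\to0$, contradicting H2 and H3(c). $\square$

## 3 Weak convergence and in-built penalization in Banach spaces

### 3.1 Weak continuity under the boundary coerciveness condition

We begin with H5, whose effect on $C$ is easy to see.

**Proposition 3.1.** *If some $f\in\mathcal F(C)$ satisfies H5 and H6, then the polar $C^\circ=\{v\in B^*:\langle v,\cdot\rangle\le\mu\}$ is norm compact, and $C$ is a limit of polyhedra.*

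*Proof.* We claim that $u^k\rightharpoonup0$ implies $\mu(u^k)\to0$. Otherwise we may assume $\inf_k\mu(u^k)>0$. The points $z^k=(1-1/k)u^k/\mu(u^k)$ lie in $\operatorname{int}C$, converge weakly to $0$ and approach $\partial C$. By H5, $\{f'(z^k)\}$ is bounded. Hence so is $D_f(0,z^k)\le\langle f'(z^k)-f'(0),z^k\rangle$, contradicting H6.

The set $C^\circ$ is weakly compact. Let $v^k\in C^\circ$ and $v^k\rightharpoonup v$. Choose unit vectors $x^k$ with $\langle v^k-v,x^k\rangle=\|v^k-v\|_*$, and pass to a subsequence with $x^k\rightharpoonup x$. Then
$$\|v^k-v\|_*=\langle v^k,x^k-x\rangle+o(1)\le\mu(x^k-x)+o(1)\to0.$$
So $C^\circ$ is compact. Since $\mu$ is the support function of $C^\circ$, a finite $\delta$-net of $C^\circ$ defines a polyhedron whose gauge is within $\delta$ of $\mu$ on the unit ball. $\square$

Under H5(c) we cannot test $f'$ along sequences approaching $\partial C$. We use a continuation argument instead.

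**Theorem 3.2.** *If some $f\in\mathcal F(C)$ satisfies H5(c) and H6, then $C$ has property $(m_\infty)$.*

*Proof.* By H5(c) and reflexivity, $f'$ is bounded on inner sets. Let $\mu(x)<1$, $u^k\rightharpoonup0$ and $\sup_k\mu(u^k)<1$. Consider the continuous function
$$m(t)=\limsup_k\mu(tx+u^k),\qquad t\in[0,1].$$
By homogeneity, it suffices to prove $m(1)<1$.

Put $R=\|x\|+\sup_k\|u^k\|$. Fix $\eta>0$ such that $[0,x]\cup\{ru^k:1\le r\le1+\eta,\ k\ge1\}$ is inner, and let $\Lambda$ bound $\|f'\|_*$ on this set.

Suppose that $m(t)<1$, and put $z^k=tx+u^k$. For small $s\in(0,\eta]$ and large $k_0$, the points $t'x+ru^k$ with $0\le t'\le t$, $1\le r\le1+s$ and $k\ge k_0$ form an inner set. For such $r$, H5(c) and dominated convergence give
$$f(tx+ru^k)-f(ru^k)=\int_0^t\langle f'(t'x+ru^k),x\rangle\,dt'\longrightarrow f(tx)-f(0).$$
Using this with $r=1$ and $r=1+s$, we obtain
$$s\langle f'(z^k),u^k\rangle\le f(z^k+su^k)-f(z^k)=f((1+s)u^k)-f(u^k)+o(1)\le s\Lambda\|u^k\|+o(1).$$
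Also $\langle f'(z^k),tx\rangle\to\langle f'(tx),tx\rangle\le\Lambda\|x\|$. Therefore
$$D_f(0,z^k)\le\langle f'(z^k)-f'(0),z^k\rangle\le2\Lambda R+o(1).$$

By H6 there is $\theta<1$ such that $\mu(z)\le\theta$ whenever $z\in\operatorname{int}C$, $\|z\|\le R$ and $D_f(0,z)\le2\Lambda R+1$. This $\theta$ does not depend on $t$. Thus $m$ takes no value in $(\theta,1)$. Since $m(0)<1$, we conclude that $m(1)\le\theta$. $\square$

### 3.2 Proximal sequences that follow prescribed directions

The next proposition is our tool for producing divergent sequences.

**Proposition 3.3.** *Let $f$ be admissible and $\{\lambda_k\}\subset(0,\bar\lambda]$. Let $a,x^0\in\operatorname{int}C$ and $h\ne0$ satisfy*
$$\langle f'(x^0)-f'(a),h\rangle=0,\qquad D_f(a,x^0)\ge2.$$
*Let $\{u^m\}$ and $\{\hat u^m\}$ be weakly null, with norms bounded away from $0$. Then there is a Lipschitz convex $g:B\to[0,\infty)$, vanishing on $a+\mathbb Rh$, such that the exact method for $T=\partial g$, started at $x^0$, has the following properties.*

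*i) For all $k$, $\langle f'(x^k)-f'(a),h\rangle=0$ and $D_f(a,x^0)-1\le D_f(a,x^k)\le D_f(a,x^0)$.*

*ii) There are indices $k_n,m_n\to\infty$ and bounded sequences $\tau_n\in\mathbb R$, $\beta_n\ge0$ with*
$$x^{k_n}-(a+\tau_nh+\beta_nu^{m_n})\to0.$$
*The same holds for $\{\hat u^m\}$, with other indices and coefficients.*

We first set up the construction. Replacing $f$ by $D_f(a+\cdot\,,a)$, we assume $a=0$, $f\ge f(0)=0$ and $f'(0)=0$. We may also assume $\|u^m\|=\|\hat u^m\|=1$. Put $\Omega=\{x\in\operatorname{int}C:D_f(0,x)\le D_f(0,x^0)\}$, and let $\Lambda\ge1$ bound $\|x\|$ and $\|f'(x)\|_*$ on $\Omega$.

Given $x^1,\dots,x^k\in\operatorname{int}C$ and numbers $c_1,\dots,c_k$, write
$$w^i=\lambda_{i-1}[f'(x^{i-1})-f'(x^i)],\qquad \ell_i(z)=\langle w^i,z\rangle-c_i.$$
We call these data a *record* ending at $x^k$ if, for $1\le i,j\le k$:

- **R1:** $\langle w^i,h\rangle=0$ and $c_i>0$;
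- **R2:** $\ell_j(x^i)\le\ell_i(x^i)$;
- **R3:** $\ell_i(x^i)>0$ for $i<k$, and $\ell_k(x^k)=0$.

The empty record ends at $x^0$. An *extension* of a record appends new points and numbers, and may decrease the old $c_i$. The *cone* of a record is
$$\mathcal R=\{z:\langle w^i,z\rangle\le0,\ 1\le i\le k\}.$$
By (2),

$$D_f(z,x^{i-1})-D_f(z,x^i)=D_f(x^i,x^{i-1})+\lambda_{i-1}^{-1}\langle w^i,x^i-z\rangle.\tag{3}$$

In a record, $\langle w^i,x^i\rangle=\ell_i(x^i)+c_i>0$. So $D_f(0,x^i)$ decreases, and all the points lie in $\Omega$. By R1, they satisfy $\langle f'(x^i),h\rangle=0$.

**Lemma 3.4.** *Consider a record ending at $x=x^k$. Let $0<\kappa<\delta$, and let $y$ be such that $h,x,y$ are linearly independent and $y,\,x+\delta y\in\mathcal R$. Then there is an extension ending at a point $x'=\tau h+\theta x+\xi y$ such that:*

*a) $\xi\ge\theta\delta-\kappa$;*

*b) $y$ and $x+\delta y$ belong to the cone of the extension;*

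*c) $2D_f(x,x')+D_f(0,x)-D_f(0,x')\le2\delta\langle f'(x')-f'(x),y\rangle$.*

*Proof.* On $E=\operatorname{span}\{h,x,y\}$ define the affine function $\ell(\tau h+\theta x+\xi y)=\theta\delta-\xi-\kappa$. For small $\varepsilon>0$, put $\eta=\varepsilon(\delta-\kappa)$ and define, on $E$,
$$G=\max\{0,\ \varepsilon\ell,\ \ell_1+\eta,\dots,\ell_k+\eta\}.$$
We require $\eta<c_i$ for all $i\le k$. Then there is $\gamma>0$ such that each piece of $G$ other than $0$ is at most $-\gamma$ at the origin. The linear part of each piece vanishes at $h$ and is nonpositive at $y$ and at $x+\delta y$. Together with R2 and R3, this gives
$$G(0)=G(2(x+\delta y))=0,\qquad G(x)=\eta.$$

*The new points.* For $i=k+1,k+2,\dots$, let $x^i$ minimize $G+\lambda_{i-1}D_f(\cdot,x^{i-1})$ on $E$. Stop at the first index $k'$ with $G(x^{k'})=0$. The minimizer exists because $D_f(\cdot,x^{i-1})$ is convex and has a strict minimum, and so is coercive on the finite dimensional space $E$. It lies in $\operatorname{int}C$ by Lemma 2.5(i). Thus $w^i|_E\in\partial G(x^i)$, and

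$$G(x^i)+\lambda_{i-1}D_f(x^i,x^{i-1})\le G(x^{i-1})\le\eta.\tag{4}$$

Define $c_i$ by $\ell_i(x^i)=G(x^i)$. Then $\ell_i|_E$ is a convex combination of the pieces active at $x^i$. This gives $\ell_i\le G$ on $E$, $\langle w^i,h\rangle=0$, and (b). It also gives $c_i\ge0$, so the new points lie in $\Omega$ by (3).

While $G(x^i)>0$, the piece $0$ is inactive, so $\langle w^i,x^i\rangle\ge c_i\ge\gamma$. By (3), each such step decreases $D_f(0,\cdot)$ by at least $\gamma/\bar\lambda$. Hence $k'$ is finite. Put $x'=x^{k'}$. Then $\ell(x')\le0$, which is (a). Since $x^{k'}\ne x^{k'-1}$, strict monotonicity of $f'$ gives $w^{k'}|_E\ne0$. Some piece other than $0$ therefore has positive weight in $\ell_{k'}$, and $c_{k'}>0$.

*The record conditions.* Replace $\ell_i$ by $\ell_i+\eta$ for $i\le k$. Then R1 and R3 hold. Condition R2 holds for $i\ge k$, because $x^i\in E$, all the functions are at most $G$ on $E$, and the $i$-th one equals $G$ at $x^i$. It also holds for $i,j\le k$.

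It remains to consider $i<k<j$. By (4) and Lemma 2.5(iii), $\|w^j\|_*\le\bar\lambda\rho+M_\rho\eta$. Hence
$$\ell_j(x^i)=\ell_j(x)+\langle w^j,x^i-x\rangle\le\eta+2\Lambda(\bar\lambda\rho+M_\rho\eta).$$
Choose first $\rho$ and then $\varepsilon$ so small that the last term is below each of the finitely many original values $\ell_i(x^i)>0$, $i<k$. Then R2 holds.

*Proof of (c).* Let $\Delta(z)$ be the sum of the right sides of (3) over $k<i\le k'$. It is affine on $B$, has linear part $f'(x')-f'(x)$, and equals $D_f(z,x)-D_f(z,x')$ on $C$. It is nonnegative at the zeros of $G$, by the subgradient inequality. Consequently
$$\Delta(0)\le\Delta(0)+\Delta(2(x+\delta y))=2\Delta(x+\delta y)=-2D_f(x,x')+2\delta\langle f'(x')-f'(x),y\rangle.\qquad\square$$

The lemma turns the iterate towards $y$ by an amount of order $\delta$, while $D_f(0,\cdot)$ loses only $o(\delta)$. We now iterate it.

*Proof of Proposition 3.3.* Define
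$$\omega(\delta)=\sup\{\|x-x'\|+\|f'(x)-f'(x')\|_*:\ x,x'\in\Omega,\ D_f(x,x')\le4\Lambda\delta\}.$$
By Lemma 2.5(iii), $\omega(\delta)\to0$ as $\delta\downarrow0$. If $\|y\|\le2$, Lemma 3.4(c) gives $D_f(x,x')\le4\Lambda\delta$, and then

$$\|x-x'\|\le\omega(\delta),\qquad D_f(0,x)-D_f(0,x')\le4\delta\omega(\delta).\tag{5}$$

Let $\Gamma=6\Lambda^2$ and $\varepsilon_n=6^{-n}$. Choose $\delta_n>0$ with

$$\Gamma\omega(\delta_n)\le\varepsilon_n/2,\qquad4(\delta_n+2\Gamma^2/\varepsilon_n)\,\omega(\delta_n)\le\varepsilon_n,\tag{6}$$

and put $\kappa_n=\frac14\min\{\delta_n,\ \delta_{n+1}\varepsilon_{n+1}\}$.

We extend the record in phases $n=1,2,\dots$. Phase $n$ will decrease $D_f(0,\cdot)$ by at most $\varepsilon_n$. It will end at a point $z^n$ and produce a vector $y^n$ such that

$$\|y^n\|\le2,\qquad y^n\in\mathcal R,\qquad z^n+\kappa_ny^n\in\mathcal R.\tag{7}$$

For $n=0$, (7) holds with the empty record, $z^0=x^0$, $y^0=0$ and $\kappa_0=0$. We describe an odd phase. Even phases use $\hat u^m$ in place of $u^m$.

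*Choice of direction.* The common kernel $N$ of the functionals $w^i$ constructed so far has finite codimension, so $d(u^m,N)\to0$. Moreover, for all large $m$,

$$\|z\|\le2\|z+\beta u^m\|\qquad(z\in\operatorname{span}\{h,z^{n-1}\},\ \beta\in\mathbb R).\tag{8}$$

Indeed, a sequence of counterexamples with $\|z\|=1$ would have bounded $\beta$, and a weak limit would give $1\le1/2$.

Fix $m=m_n\ge n$ satisfying (8) and $u\in N$ with $\|u-u^m\|\le\varepsilon_n/2$. Set
$$y=y^n=u+(\varepsilon_n/4)\,y^{n-1}.$$
Then $\|y-u^m\|\le\varepsilon_n\le1/6$. From (7) for $n-1$ and $\kappa_{n-1}\le\delta_n\varepsilon_n/4$, we get $y\in\mathcal R$ and $z^{n-1}+\delta_ny\in\mathcal R$.

By (8), $|\beta|\le3\|z+\beta u^m\|$, so $\|z+\beta y\|\ge\frac12\|z+\beta u^m\|$. The functional $f'(z^{n-1})$ vanishes at $h$, has norm at most $\Lambda$, and satisfies $\langle f'(z^{n-1}),z^{n-1}\rangle\ge D_f(0,z^{n-1})\ge1$. Thus $|\alpha|\le\Lambda\|\tau h+\alpha z^{n-1}\|$, and altogether

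$$\max\{|\alpha|,|\beta|\}\le6\Lambda\|\tau h+\alpha z^{n-1}+\beta y\|.\tag{9}$$

In particular $h,z^{n-1},y$ are independent, and $|\alpha|,|\beta|\le\Gamma$ at the points of $\Omega$ in their span.

*Turning.* Write the current endpoint as $x=\tau h+\alpha z^{n-1}+\beta y$. Initially $(\alpha,\beta)=(1,0)$. As long as $\alpha>\varepsilon_n$, apply Lemma 3.4 with $y$, $\delta_n$ and $\kappa_n$. The new coordinates are $\alpha'=\theta\alpha$ and $\beta'=\theta\beta+\xi$.

By (5), (6) and (9), $|\alpha'-\alpha|\le\varepsilon_n/2$, so $\theta\ge1/2$. Modulo $\mathbb Rh$,
$$x'+\kappa_ny=\theta(x+\delta_ny)+(\xi-\theta\delta_n+\kappa_n)y.$$
By (a) and (b), this vector belongs to the new cone. Hence so does $x'+\delta_ny$, and the lemma can be applied again.

Furthermore $\xi\ge\theta\delta_n-\delta_n/4\ge\theta\delta_n/2$, which gives
$$\frac{\beta'}{\alpha'}\ge\frac\beta\alpha+\frac{\delta_n}{2\Gamma}.$$
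Since $\beta/\alpha\le\Gamma/\varepsilon_n$ while $\alpha>\varepsilon_n$, the phase ends after at most $1+2\Gamma^2/(\varepsilon_n\delta_n)$ applications of the lemma. By (5) and (6), it decreases $D_f(0,\cdot)$ by at most $\varepsilon_n$. Its endpoint $z^n$ satisfies (7) and has coordinates $\tau_n$, $\alpha_n\in(0,\varepsilon_n]$ and $\beta_n\in[0,\Gamma]$. Thus

$$\|z^n-\tau_nh-\beta_nu^{m_n}\|\le(\Lambda+\Gamma)\varepsilon_n.\tag{10}$$

*The objective.* Over the successive extensions, each $c_i$ decreases to a nonnegative limit. With these limits, put $g=\sup\{0,\ell_1,\ell_2,\dots\}$. This function is convex, vanishes on $\mathbb Rh$, and is Lipschitz because $\|w^i\|_*\le2\bar\lambda\Lambda$. Passing to the limit in R2 and R3 gives $g(x^i)=\ell_i(x^i)$, so $w^i\in\partial g(x^i)$. Hence $\{x^k\}$ is the sequence of the exact method for $\partial g$.

Property (i) follows from R1 and $\sum\varepsilon_n<1$. Property (ii) follows from (10), which also shows that $\{\tau_n\}$ is bounded. $\square$

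### 3.3 Convergence and divergence analysis

The usual argument shows that H5(c) can replace H5 when there is an interior solution.

**Proposition 3.5.** *Let $f$ be admissible, and suppose that VIP$(T,C)$ has a solution in $\operatorname{int}C$. Then the sequence $\{x^k\}$ generated by the algorithm is inner, and its weak accumulation points are solutions. If $f$ satisfies H5(c), then $\{x^k\}$ converges weakly.*

*Proof.* The sequence is inner by Proposition 2.4(i) and Lemma 2.5(ii). By Proposition 2.4(iii) and H3(c), $v^k\to0$. Since $v^k\in T(\tilde x^k)$ and $T$ is maximal monotone, each weak accumulation point is a zero of $T$ in $\operatorname{int}C$.

If $z,z'$ are two such points, then $D_f(z,x^k)-D_f(z',x^k)$ converges, and hence so does $\langle f'(x^k),z-z'\rangle$. Under H5(c) this gives $\langle f'(z)-f'(z'),z-z'\rangle=0$, so $z=z'$. $\square$

We now prove the lower bound. The function on $C\times C$ need not be symmetric, nor a sum of functions of the two variables.

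**Theorem 3.6.** *Suppose that $C$ does not have property $(m_\infty)$. Let $f$ be any admissible function on $C\times C$, and let $\{\lambda_k\}\subset(0,\bar\lambda]$. Then there are a Lipschitz convex function $g$ on $B\times B$, with a minimizer in $\operatorname{int}(C\times C)$, and a starting point for which the exact method applied to VIP$(\partial g,C\times C)$ has at least two weak accumulation points.*

*Proof.* Take $x$ and $y^m\rightharpoonup0$ violating Definition 2.3. The functions $(s,\beta)\mapsto\mu(sx+\beta y^m)$ are uniformly Lipschitz. Passing to a subsequence and rescaling, we may assume that they converge to a sublinear function $\nu$ on $\mathbb R^2$ with
$$\nu(1,1)=1,\qquad\nu(1,0)<1,\qquad\nu(0,1)<1.$$
Then $x\ne0$, and we may assume $\inf_m\|y^m\|>0$.

A subgradient of $\nu$ at $(1,1)$ has the form $(r,1-r)$, with $r\le\nu(1,0)<1$ and $1-r\le\nu(0,1)<1$. So $0<r<1$, and $rs+(1-r)\beta\le\nu(s,\beta)$ everywhere. Therefore

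$$\nu(s,\beta)\le1\ \text{ and }\ \beta>1\quad\Longrightarrow\quad s<1.\tag{11}$$

In $B\times B$ put
$$a=(x,x),\qquad h=(x,-x),\qquad u^m=(y^m,0),\qquad\hat u^m=(0,y^m).$$
Choose $\eta\in(0,1)$ with $(1+\eta)\mu(x)<1$. By convexity $\nu(1-\eta,1)<1$, so $\nu(1-\eta,b)<1$ for some $b>1$. After discarding finitely many terms, the sequences
$$z^m=a-\eta h+bu^m,\qquad\hat z^m=a+\eta h+b\hat u^m$$
are inner in $C\times C$. By Lemma 2.5(ii), $D_f(z^m,a)$ and $D_f(\hat z^m,a)$ are bounded by some $M$. Fix $t\ge1$ with $bt>t+M$.

By H4, we can choose $x^0$ so that $f'(x^0)-f'(a)$ vanishes at $h$ and has arbitrarily large norm. By Lemma 2.5(ii), we can thereby ensure $D_f(a,x^0)\ge t+1$. Let $g$ and $\{x^k\}$ be given by Proposition 3.3. The interior point $a$ minimizes $g$.

Along the subsequence associated with $\{u^m\}$, put $\zeta^n=f'(x^{k_n})-f'(a)$ and $d_n=D_f(a,x^{k_n})\ge t$. The $\zeta^n$ are bounded and vanish at $h$, so
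$$d_n\le\langle\zeta^n,x^{k_n}-a\rangle=\beta_n\langle\zeta^n,u^{m_n}\rangle+o(1).$$
On the other hand, (2) gives
$$0\le D_f(z^{m_n},x^{k_n})=D_f(z^{m_n},a)+d_n-\langle\zeta^n,z^{m_n}-a\rangle\le M+d_n-b\langle\zeta^n,u^{m_n}\rangle.$$
Since $\beta_n\ge0$, it follows that $bd_n\le\beta_n(M+d_n)+o(1)$. Hence
$$\liminf_n\beta_n\ge\frac{bt}{t+M}>1.$$

Pass to a subsequence with $(\tau_n,\beta_n)\to(\tau,\beta)$. Then $x^{k_n}\rightharpoonup a+\tau h$. The first component of $x^{k_n}$ belongs to $C$, so $\nu(1+\tau,\beta)\le1$. By (11), $\tau<0$.

The same argument, with $\hat u^m$, $\hat z^m$ and the second component, yields a weak accumulation point $a+\hat\tau h$ with $\nu(1-\hat\tau,\hat\beta)\le1$ and $\hat\beta>1$. Thus $\hat\tau>0$, and the two points differ. $\square$

**Remark 3.7.** The product $C\times C$ cannot be replaced by $C$ in Theorem 3.6. Let $C$ be the unit ball of $\ell_2$, which fails $(m_\infty)$. The function $f(x)=1-\sqrt{1-\|x\|^2}$ is admissible [6, Proposition 4.7]. With $\gamma(x)=(1-\|x\|^2)^{-1/2}$ we have
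$$D_f(z,x)=\gamma(x)(1-\langle z,x\rangle)-1/\gamma(z).$$
Suppose that there is an interior solution. Let $z,z'$ be weak limits of subsequences along which $\gamma(x^k)$ tends to $c$ and $c'$ respectively. By Propositions 3.5 and 2.4(i),
$$c(1-\|z\|^2)=c'(1-\langle z,z'\rangle),\qquad c(1-\langle z,z'\rangle)=c'(1-\|z'\|^2).$$
So $1-\langle z,z'\rangle$ is the geometric mean of $1-\|z\|^2$ and $1-\|z'\|^2$. It also equals their arithmetic mean plus $\frac12\|z-z'\|^2$, whence $z=z'$. Thus, for problems with interior solutions, this $f$ gives weak convergence on one ball, while no admissible function does so on a product of two.

## 4 Particular examples: penalization in $\ell_p$

In this section $B=\ell_p$ with $1<p<\infty$, which includes separable infinite dimensional Hilbert spaces. We identify $\ell_p\times\ell_p$ with $\ell_p$. The function $f_p=\frac1p\|\cdot\|^p$ is admissible for $C=B$ and satisfies H5 (see [6, Remarks 4.3 and 4.4]).

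### 4.1 Approximation by $c_0$-polyhedra

**Proposition 4.1.** *The following are equivalent.*

*i) $C$ has property $(m_\infty)$.*

*ii) For each $\varepsilon>0$ there is a sequence of polyhedra, with gauges $\mu_n$, such that for all $x$,*
$$\Big|\mu(x)-\sup_n\mu_n(x)\Big|\le\varepsilon\|x\|,\qquad\sum_n\mu_n(x)^p\le3L^p\|x\|^p.$$

*iii) $C$ is a limit of $c_0$-polyhedra.*

*Proof.* (ii)⇒(iii). A functional $v$ defining the $n$-th polyhedron satisfies $|\langle v,x\rangle|\le\max\{\mu_n(x),\mu_n(-x)\}$, which tends to $0$ as $n\to\infty$. So the intersection of the polyhedra is a $c_0$-polyhedron, and its gauge is $\sup_n\mu_n$.

(iii)⇒(i). Property $(m_\infty)$ passes to limits, so we may assume that $C$ is a $c_0$-polyhedron. Fix $x$, $u^k\rightharpoonup0$ and $\varepsilon>0$. For the finitely many $i$ with $\langle v^i,x\rangle>\varepsilon$, we have $\langle v^i,x+u^k\rangle\le\mu(x)+o(1)$. For all other $i$, $\langle v^i,x+u^k\rangle\le\varepsilon+\mu(u^k)$. This gives (i).

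(i)⇒(ii). We first show that

$$\mu(x+u^k)-\max\{\mu(x),\mu(u^k)\}\to0\quad\text{whenever }u^k\rightharpoonup0.\tag{12}$$

We may assume $\mu(u^k)\to A$ and $\mu(x+u^k)\to A'$. By (i), $A'\le\max\{\mu(x),A\}$. By weak lower semicontinuity, $A'\ge\mu(x)$. If $A>0$, take $t>0$ with $\mu(-tx)\le A$. The identity $(1+t)u^k=t(x+u^k)+(u^k-tx)$ and (i) give $(1+t)A\le tA'+A$. So $A'\ge A$, which proves (12).

Let $\delta=\varepsilon/5$. By (12) and compactness of finite dimensional balls, we can choose $0=N_0<N_1<\cdots$ such that

$$|\mu(y+z)-\max\{\mu(y),\mu(z)\}|\le2^{-m}\delta\tag{13}$$

whenever $\|y\|,\|z\|\le1$, $y$ is supported in $[1,N_{m-1}]$ and $z$ is supported in $(N_m,\infty)$. Call $(N_{m-1},N_m]$ the $m$-th block. For integers $m<m'$, let $z(m,m')$ be the part of $z$ in the blocks with indices strictly between $m$ and $m'$.

Fix an integer $S$ with $LS^{-1/p}\le\delta$. For $1\le r\le S$, let $Q_r$ be the projection onto the blocks with index congruent to $r$ modulo $S$. Applying (13) to $z-Q_rz$ at each of these blocks in turn, we get, for $\|z\|\le1$,

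$$\Big|\mu(z)-\max_{n\in\mathbb Z}\mu\big(z(r+nS,\ r+(n+1)S)\big)\Big|\le L\|Q_rz\|+\delta.\tag{14}$$

For $n\ge-3$ define
$$\hat\mu_n(x)=\frac1S\sum_{r=1}^S\mu(x^{r,n}),\qquad x^{r,n}=x(r+nS,\ r+(n+3)S).$$
For fixed $r$, each coordinate occurs in at most three of the vectors $x^{r,n}$. By Jensen's inequality, $\sum_n\hat\mu_n(x)^p\le3L^p\|x\|^p$.

Let $\|x\|\le1$ and $a_r=L\|Q_rx\|$. Since $\sum_r\|Q_rx\|^p\le1$, the average of the $a_r$ is at most $\delta$. Applying (14) to $x^{r,n}$ and to $x$ gives $\mu(x^{r,n})\le\mu(x)+2a_r+2\delta$. Hence $\hat\mu_n(x)\le\mu(x)+4\delta$ for all $n$.

For the reverse estimate, choose $r_0$ with $a_{r_0}\le\delta$. By (14), some piece $y=x(r_0+n_0S,\ r_0+(n_0+1)S)$ with $n_0\ge-1$ has $\mu(y)\ge\mu(x)-2\delta$. For every $r$, the vector $y$ is also the corresponding piece of $x^{r,n_0-1}$. Applying (14) to $x^{r,n_0-1}$ with residue $r_0$ gives $\mu(x^{r,n_0-1})\ge\mu(y)-2\delta$. Thus $\hat\mu_{n_0-1}(x)\ge\mu(x)-4\delta$.

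Finally, $\hat\mu_n$ is nonnegative and sublinear, and it depends on finitely many coordinates. It is therefore the support function of a compact subset of $B^*$ containing $0$. A finite $\delta$-net of this set defines a polyhedron whose gauge satisfies $\hat\mu_n-\delta\|\cdot\|\le\mu_n\le\hat\mu_n$. This proves (ii). $\square$

### 4.2 Penalization in limits of $c_0$-polyhedra

The constant $3L^p$ above does not depend on $\varepsilon$. This allows us to build a function that is finite on all of $C$.

**Proposition 4.2.** *Suppose that there are $K>0$ and, for each $j\ge1$, a finite or countable family of polyhedra $P_{j,n}$ with gauges $\mu_{j,n}$, such that for all $x$,*

$$\Big|\mu(x)-\sup_n\mu_{j,n}(x)\Big|\le8^{-j}\|x\|,\qquad\sum_n\mu_{j,n}(x)^p\le K^p\|x\|^p.\tag{15}$$

*Put $\theta_j=1-4^{-j}$ and*

$$f(x)=\begin{cases}f_p(x)+\displaystyle\sum_{j\ge1}8^j\sum_nd(x,\theta_jP_{j,n})^2&\text{if }x\in C,\\ \infty&\text{otherwise.}\end{cases}\tag{16}$$

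*Then $f$ is continuous on $C$, is admissible, and satisfies H5(c).*

*Proof. A single term.* Let $P$ be a polyhedron, $\theta\in[3/4,1)$ and $q=d(\cdot,\theta P)^2$. Let $\|y\|\le R$, and let $\pi$ be the point of $\theta P$ nearest to $y$. Then $\|y-\pi\|\le R$ and $\|\pi\|\le2R$.

The derivative $J$ of $\frac12\|\cdot\|^2$ is uniformly continuous on bounded sets. Hence
$$q(y+z)\le\|y-\pi+z\|^2\le q(y)+2\langle J(y-\pi),z\rangle+\|z\|\,\omega_R(\|z\|),$$
where $\omega_R$ is nondecreasing, tends to $0$ at $0$, and does not depend on $P$ or $\theta$. As $q$ is convex, it follows that $q'(y)=2J(y-\pi)$, and so $\|q'(y)\|_*=2d(y,\theta P)$. If $\|y'-y\|\le t=\|z\|$, convexity gives
$$\langle q'(y')-q'(y),z\rangle\le q(y'+z)-q(y)-\langle q'(y),y'+z-y\rangle\le2t\,\omega_R(2t).$$
So the maps $q'$ have a common modulus of continuity on each ball.

For $w\in\theta P$ we have $q(y+w-\pi)\le q(y)$. Hence $\langle q'(y),w\rangle\le\langle q'(y),\pi\rangle\le4R^2$, and therefore

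$$|\langle q'(y),z\rangle|\le6R^2\max\{\mu_P(z),\mu_P(-z)\}\qquad(z\in B).\tag{17}$$

Moreover, $q'$ is invariant under translations by a closed subspace of finite codimension. Thus $y^k\rightharpoonup y$ implies $q'(y^k)\to q'(y)$.

*A single level.* Let $q_{j,n}=d(\cdot,\theta_jP_{j,n})^2$ and $b_j=\sum_nq_{j,n}$. If $\|y\|\le R$, then by (15) at most $N_R=(2KR)^p$ indices $n$ have $\mu_{j,n}(y)>1/2$. The other terms vanish on the ball of radius $1/(4K)$ about $y$, because each $\mu_{j,n}$ is $K$-Lipschitz. So $b_j$ is differentiable on $B$. At most $2N_R$ terms contribute to $b_j'(y)-b_j'(y')$ when $\|y\|,\|y'\|\le R$. Hence $b_j'$ is uniformly continuous on bounded sets.

For fixed $z$ and $\|y\|\le R$, (17) gives
$$\sum_{n>n_0}|\langle q_{j,n}'(y),z\rangle|\le6R^2N_R\sup_{n>n_0}\max\{\mu_{j,n}(z),\mu_{j,n}(-z)\}.$$
By (15), this tends to $0$ as $n_0\to\infty$, uniformly in $y$. Hence $b_j'$ is weakly sequentially continuous.

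*The sum.* Let $x\in C$ and $\|x\|\le R$. If $\mu_{j,n}(x)>\theta_j$, comparison with the point $\theta_jx/\mu_{j,n}(x)$ yields
$$d(x,\theta_jP_{j,n})\le2R(\mu_{j,n}(x)-\theta_j)\le2R(1+R)4^{-j}.$$
Thus $8^jb_j(x)\le4N_RR^2(1+R)^22^{-j}$. The series converges uniformly on bounded subsets of $C$. So $f$ is finite and continuous on $C$, and it is convex and lower semicontinuous on $B$.

On $\{\|x\|<R,\ \mu(x)<1-\eta\}$, the function $b_j$ vanishes once $4^{-j}+8^{-j}R\le\eta$. Every inner set lies in an open set of this form. Hence $f\in\mathcal F(C)$, and $f$ satisfies H3(c) and H5(c). Conditions H1 and H2 follow from $D_f\ge D_{f_p}$.

*Condition H6.* Let $w\in\operatorname{int}C$ and $\eta=(1-\mu(w))/2$. Let $z^k\in\operatorname{int}C$, $\|z^k\|\le R$ and $\mu(z^k)\to1$. Take any $j$ with $4^{-j}+8^{-j}\|w\|\le\eta$ and $2^{-j}R\le1/4$. By (15), $\mu_{j,n}(w)\le\theta_j-\eta$. So every $q_{j,n}$ vanishes on the ball of radius $\eta/K$ about $w$.

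For large $k$ we have $\mu(z^k)>1-4^{-j-1}$. By (15), some $n$ then has $\mu_{j,n}(z^k)\ge\theta_j+4^{-j}/2$. For $q=q_{j,n}$ this gives $\|q'(z^k)\|_*\ge4^{-j}/K$. If $\|u\|\le\eta/K$, then
$$0\le D_q(w+u,z^k)=D_q(w,z^k)-\langle q'(z^k),u\rangle.$$
Maximizing over $u$, we get
$$D_f(w,z^k)\ge8^jD_q(w,z^k)\ge2^j\eta/K^2.$$
Since $j$ can be arbitrarily large, H6 holds.

*Condition H4.* For $v\in B^*$, the function $f-\langle v,\cdot\rangle$ is coercive and attains its minimum. By Lemma 2.5(i), the minimizer $x$ is interior, so $f'(x)=v$. $\square$

We can now state the two characterizations.

**Theorem 4.3.** *For a closed convex $C\subset\ell_p$ with $0\in\operatorname{int}C$, the following are equivalent.*

*i) Some $f\in\mathcal F(C)$ satisfies H5 and H6.*

*ii) $C$ is a limit of polyhedra.*

*iii) Some admissible function, continuous on $C$, satisfies H5.*

*Proof.* Clearly (iii)⇒(i), and (i)⇒(ii) is Proposition 3.1. Under (ii), condition (15) holds with one polyhedron for each $j$ and $K=L+1$. Also $\mu$ is weakly sequentially continuous, being a uniform limit on bounded sets of weakly continuous functions. So a sequence in $\operatorname{int}C$ with a weak limit in $\operatorname{int}C$ is inner. Hence H5(c) coincides with H5, and Proposition 4.2 gives (iii). $\square$

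**Theorem 4.4.** *For a closed convex $C\subset\ell_p$ with $0\in\operatorname{int}C$, the following are equivalent.*

*i) Some $f\in\mathcal F(C)$ satisfies H5(c) and H6.*

*ii) $C$ has property $(m_\infty)$.*

*iii) $C$ is a limit of $c_0$-polyhedra.*

*iv) Some admissible function, continuous on $C$, satisfies H5(c).*

*v) For some admissible function on $C\times C$, every sequence generated by the algorithm converges weakly to a solution whenever VIP$(T,C\times C)$ has an interior solution.*

*vi) For some admissible function on $C\times C$ and some bounded sequence of positive parameters, the exact method converges weakly from every starting point whenever $T=\partial g$, with $g$ convex and Lipschitz and having a minimizer in $\operatorname{int}(C\times C)$.*

*Proof.* Theorem 3.2 gives (i)⇒(ii), and Proposition 4.1 gives (ii)⇔(iii). Propositions 4.1(ii) and 4.2 give (ii)⇒(iv), and (iv)⇒(i) is trivial.

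The gauge of $C\times C$ is $\max\{\mu(x),\mu(y)\}$, so (ii) passes from $C$ to $C\times C$. Then (iv) for $C\times C$ and Proposition 3.5 give (v). Clearly (v)⇒(vi), and (vi)⇒(ii) is Theorem 3.6. $\square$

### 4.3 Penalization in $c_0$-polyhedra

On $c_0$-polyhedra we can also handle boundary solutions. The parameters need not tend to zero.

**Theorem 4.5.** *Every $c_0$-polyhedron $C\subset\ell_p$ has an admissible function with the following property. If $T$ is pseudomonotone and paramonotone in $C$, and VIP$(T,C)$ has solutions, then every sequence generated by the algorithm converges weakly to a solution.*

*Proof. The function.* Let $C$ be defined by $v^i\rightharpoonup0$, and let $\Pi_N$ be the projection onto the first $N$ coordinates. Choose alternately $0=i_0<i_1<\cdots$ and $0=N_0<N_1<\cdots$ so that, for $n\ge1$,
$$\|\Pi_{N_{n-1}}v^i\|_*\le2^{-n}\quad(i>i_n),\qquad\|v^i-\Pi_{N_n}v^i\|_*\le2^{-n}\quad(i\le i_n).$$
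For $n\ge0$, let $P_n$ be the polyhedron defined by the $v^i$ with $i_n<i\le i_{n+1}$, and let $\mu_n$ be its gauge. Then $\mu=\sup_n\mu_n$ and $\mu_0\le L\|\cdot\|$. For $n\ge1$,
$$\mu_n(x)\le L\|(\Pi_{N_{n+1}}-\Pi_{N_{n-1}})x\|+2^{1-n}\|x\|.$$
So (15) holds with $P_{j,n}=P_n$. On $C$, the function (16) takes the form
$$f=f_p+\sum_n\varphi_n,\qquad\varphi_n=\sum_j8^jd(\cdot,\theta_jP_n)^2.$$

*A splitting.* Fix a solution $\bar x$, and take $n_0$ with $\mu_n(\bar x)\le1/2$ for all $n>n_0$. Put
$$Q=\bigcap_{n\le n_0}P_n,\qquad C'=\bigcap_{n>n_0}P_n,\qquad\varphi=\sum_{n\le n_0}\varphi_n,\qquad\psi=f_p+\sum_{n>n_0}\varphi_n.$$
By Proposition 4.2, $\psi$ is admissible on $C'$ and satisfies H5(c). Since $\bar x\in\operatorname{int}C'$ and $D_\psi(\bar x,x^k)\le D_f(\bar x,x^0)$, the sequence $\{x^k\}$ is inner in $C'$.

By Proposition 4.2 applied to each $P_n$, the function $\varphi$ is continuous on $Q$ and differentiable in its interior. Both $\varphi$ and $Q$ are invariant under a closed subspace of finite codimension, so $\varphi$ is weakly sequentially continuous on $Q$.

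We now use the reflection argument of [14, Section 2.3]. Let $z^k\in\operatorname{int}Q$ and $z^k\rightharpoonup z$. Checking separately the constraints active and inactive at $z$, we see that $2z^k-z\in Q$ for large $k$. Hence

$$D_\varphi(z,z^k)\le D_\varphi(z,z^k)+D_\varphi(2z^k-z,z^k)=\varphi(z)+\varphi(2z^k-z)-2\varphi(z^k)\to0.\tag{18}$$

*Accumulation points are solutions.* This step follows the proof of [6, Theorem 3.5]. Let $x^k\rightharpoonup z$ along a subsequence. Along the same indices, $x^{k+1}\rightharpoonup z$ and $\tilde x^k\rightharpoonup z$. By (18) and the uniform continuity of $D_\psi(z,\cdot)$ on inner subsets of $C'$, we have $D_f(z,x^k)-D_f(z,x^{k+1})\to0$ along these indices. Then (2) and Proposition 2.4(ii) give
$$\langle v^k,\tilde x^k-z\rangle=\lambda_k\big[D_f(z,x^k)-D_f(z,x^{k+1})+D_f(\tilde x^k,x^{k+1})-D_f(\tilde x^k,x^k)\big]\to0.$$
By pseudomonotonicity and Proposition 2.4(ii), some $w\in T(z)$ has $\langle w,z-\bar x\rangle\le0$.

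Let $\bar v\in T(\bar x)$ certify that $\bar x$ is a solution. Then
$$0\le\langle\bar v,z-\bar x\rangle\le\langle w,z-\bar x\rangle\le0.$$
Paramonotonicity gives $\bar v\in T(z)$. Also $\langle\bar v,y-z\rangle=\langle\bar v,y-\bar x\rangle\ge0$ for all $y\in C$. So $z$ is a solution.

*Uniqueness.* Suppose that $z\ne z'$ are weak accumulation points. Both are solutions, so $D_f(z,x^k)-D_f(z',x^k)$ has a limit $A$. Along a subsequence converging weakly to $z$, (18) and H5(c) give
$$A\le\lim\big[D_\psi(z,x^k)-D_\psi(z',x^k)\big]=-D_\psi(z',z)<0.$$
Exchanging $z$ and $z'$ gives $A>0$, a contradiction. $\square$

**Corollary 4.6.** *Let $\mathcal G$ be the class of closed convex sets $C\subset\ell_p$, with $0\in\operatorname{int}C$, such that $C\times C$ has an admissible function with the convergence property of Theorem 4.5. Then $\mathcal G$ contains all $c_0$-polyhedra, and each member of $\mathcal G$ is a limit of $c_0$-polyhedra.*

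*Proof.* A product of two $c_0$-polyhedra is a $c_0$-polyhedron, so Theorem 4.5 gives the first assertion. The second follows from (vi)⇒(iii) in Theorem 4.4. $\square$

### 4.4 Some specific feasible sets

Below, $e_i$ denotes the $i$-th unit vector.

**Example 4.7 (H5 is attainable).** Let $C=\{x:\langle v(t),x\rangle\le1,\ t\in[0,1]\}$ with $v$ norm continuous, or let $C=\{x:\|Ax\|\le1\}$ with $A$ a compact linear operator. In both cases $C$ is defined by a relatively compact set of functionals. Taking finite nets shows that $C$ is a limit of polyhedra, so Theorem 4.3 applies.

**Example 4.8 (H5(c) is attainable, H5 is not).** The sets
$$\{x:\|x\|_\infty\le1\},\qquad\{x:x_i\ge-1\ \forall i\},\qquad\{x:|x_{i+1}-x_i|\le1\ \forall i\}$$
are $c_0$-polyhedra, so Theorem 4.5 applies to them. In each case $\mu(-e_i)=1$ while $e_i\rightharpoonup0$. Hence they are not limits of polyhedra, and no function on them satisfies both H5 and H6.

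The obstacle set $\{u\in H^1(\mathbb R):u\ge-1\}$ has property $(m_\infty)$. Indeed, elements of $H^1(\mathbb R)$ vanish at infinity, and weakly null sequences tend to $0$ uniformly on compact intervals. Translates of a fixed function show that its gauge is not weakly sequentially continuous. So it has an admissible function with H5(c), but none with H5.

**Example 4.9 (every admissible function fails on $C\times C$).** Theorem 3.6 applies to each of the following sets.

- Any bounded $C\subset\ell_p$. Under $(m_\infty)$ we could fix $0<r<1/L$ and choose inductively $i_1<i_2<\cdots$ with $\mu(r(e_{i_1}+\dots+e_{i_n}))<1$. These points of $C$ would have norms $rn^{1/p}$.
- The set $\{x\in\ell_p:\|x\|_r\le1\}$ for $p\le r<\infty$. Here $\mu(e_i)=1$, while $\mu(e_1+e_i)=2^{1/r}$ for $i>1$.
- The set of Hilbert–Schmidt operators on $\ell_2$ with operator norm at most $1$. Here $\mu(e_1\otimes e_i)=1$, while $\mu(e_1\otimes e_1+e_1\otimes e_i)=\sqrt2$ for $i>1$.

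## 5 Concluding remarks

We close by listing what has been established and what has not.

**Features:**

- In $\ell_p$, conditions H5 and H6 are compatible exactly on limits of polyhedra. Conditions H5(c) and H6 are compatible exactly on limits of $c_0$-polyhedra. Formula (16) provides a regularizing function in both cases.
- The weak convergence theorem of [6] for polyhedra in $\ell_p$ extends to all $c_0$-polyhedra. For feasible sets of the form $C\times C$ and admissible functions, it cannot be extended beyond limits of $c_0$-polyhedra.
- The failure occurs already for convex minimization with exact steps and interior solutions. It holds in every reflexive space and for every prescribed bounded sequence of parameters. The objective and the starting point depend on the regularizing function, and the objective also depends on the parameters.

**Open issues:**

- For limits of $c_0$-polyhedra that are not themselves $c_0$-polyhedra, we have proved convergence only when an interior solution exists. Corollary 4.6 therefore determines the class $\mathcal G$ only up to closure.
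- The constructions of Section 4 use the coordinates of $\ell_p$. We do not know whether Theorem 4.4 holds in every reflexive space that has an admissible function with full domain satisfying H5.

## References

[1] Bauschke, H. H., Borwein, J. M., and Combettes, P. L. Bregman monotone optimization algorithms. *SIAM J. Control Optim. 42* (2003), 596–636.

[2] Bauschke, H. H., Burke, J. V., Deutsch, F. R., Hundal, H. S., and Vanderwerff, J. D. A new proximal point iteration that converges weakly but not in norm. *Proc. Amer. Math. Soc. 133* (2005), 1829–1835.

[3] Borwein, J. M., and Vanderwerff, J. D. Convex functions of Legendre type in general Banach spaces. *J. Convex Anal. 8* (2001), 569–581.

[4] Bùi, M. N., and Combettes, P. L. Bregman forward-backward operator splitting. *Set-Valued Var. Anal. 29* (2021), 583–603.

[5] Burachik, R. S., and Scheimberg, S. A proximal point algorithm for the variational inequality problem in Banach spaces. *SIAM J. Control Optim. 39* (2001), 1633–1649.

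[6] Gárciga Otero, R., and Iusem, A. Proximal methods with penalization effects in Banach spaces. IMPA, Rio de Janeiro, version of January 25, 2002.

[7] Godefroy, G., Kalton, N. J., and Lancien, G. Subspaces of $c_0(\mathbb N)$ and Lipschitz isomorphisms. *Geom. Funct. Anal. 10* (2000), 798–820.

[8] Güler, O. On the convergence of the proximal point algorithm for convex minimization. *SIAM J. Control Optim. 29* (1991), 403–419.

[9] Hundal, H. S. An alternating projection that does not converge in norm. *Nonlinear Anal. 57* (2004), 35–61.

[10] Kalton, N. J., and Werner, D. Property (M), M-ideals, and almost isometric structure of Banach spaces. *J. Reine Angew. Math. 461* (1995), 137–178.

[11] Langenberg, N. On the cutting plane property and the Bregman proximal point algorithm. *J. Convex Anal. 18* (2011), 601–619.

[12] Nemirovsky, A. S., and Yudin, D. B. *Problem complexity and method efficiency in optimization.* Wiley, New York, 1983.

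[13] Opial, Z. Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bull. Amer. Math. Soc. 73* (1967), 591–597.

[14] Pauwels, E. On the nature of Bregman functions. arXiv:2302.02689, 2023.

[15] Reem, D., Reich, S., and De Pierro, A. Re-examination of Bregman functions and new properties of their divergences. *Optimization 68* (2019), 279–348.
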